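# A Short Convergence Proof for a Hybrid Gradient–Newton Method with Application to Density Power Divergence Minimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short, self-contained proof of the convergence theorem of Anum and Pokojovy for a method that switches between Newton steps and projected gradient steps. The objective is twice continuously differentiable. On a closed convex feasible set in a Hilbert space, it is bounded below and has a Lipschitz gradient. Armijo's test is evaluated at the projected trial point. Global convergence of the stationarity residual to zero follows from a triangle inequality and a telescoping sum. The switch to Newton's method near an interior limit with suitably bounded positive definite Hessian follows from one Taylor identity. This covers the original theorem except when the largest Hessian eigenvalue at the limit equals its permitted upper bound. In that case we show that the original statement is false, and that any reduction of one constant in the algorithm restores it.

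**KEYWORDS**

Projected gradient descent; Armijo rule; Newton's method; global convergence; minimum density power divergence estimator

## 1. Introduction

The minimum density power divergence (MDPD) estimator of Basu et al. (1998) is a robust alternative to maximum likelihood. Its objective is generally non-convex, so Newton's method needs a safeguard. Anum and Pokojovy (2023), henceforth AP, accept a full Newton step when it passes spectral, feasibility and decrease tests, and take a projected gradient step otherwise. Their main result, Theorem 4.2, has two parts. The stationarity residual tends to zero from every feasible start. If the iterates approach an interior point whose Hessian has spectrum in $[2\vartheta,1/(2\vartheta)]$, where $\vartheta$ is the tolerance of the tests, then the method eventually takes only Newton steps and converges superlinearly.

The established analysis of the gradient steps goes back to Gafni and Bertsekas (1984) and Calamai and Moré (1987). See Hinze et al. (2008) for Hilbert spaces. The shortest version known to us is that of Beck (2017, Theorem 10.15). It combines a sufficient decrease lemma with a separate monotonicity theorem for the gradient mapping, which is proved by adding two variational inequalities and solving a quadratic inequality. This monotonicity is still quoted as an auxiliary result in recent work (Lapucci et al., 2026, Lemma 2.1).

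Eventual acceptance of full Newton steps is also classical (Dennis and Moré, 1977; Nocedal and Wright, 2006, Chapter 3). In robust statistics, Dümbgen et al. (2016) safeguard a partial Newton step by a similar decrease test, with a strict restriction on its constant. Other gradient–Newton hybrids are studied by Shea and Schmidt (2024) for strongly convex objectives and by Phat and Tran (2026) for non-convex ones.

Our proof keeps the classical plan of summing the decreases and shortens its ingredients. A single variational inequality controls both kinds of step, and the monotonicity theorem is replaced by the triangle inequality (4) below. The observation behind (4), that a projection is constant along normal rays, is a well-known case of the resolvent identity (Bauschke and Combettes, 2017). We claim no priority for it or for the inequalities it yields. For the local part, we write the Newton decrease test exactly as the sign of a quadratic form. No convergence theorem for either method is invoked. AP's own proof appears in a supplement that was not available to us, so our comparison is with the literature above.

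Two corrections to the printed statement are necessary. First, Armijo's test must be evaluated at the projected point, as in the projected Armijo rule that AP cite. Second, the local assertion is false when the largest eigenvalue equals $1/(2\vartheta)$. We prove the theorem in all remaining cases. We also prove it on the whole interval $[2\vartheta,1/(2\vartheta)]$ when the constant in the Newton decrease test is reduced by any amount.

Section 2 contains the projection lemma. Section 3 states the algorithm and the results, which are proved in Section 4. Section 5 gives the two counterexamples, and Section 6 concludes.

## 2. Basic Properties of the Projector

Let $\mathcal H$ be a real Hilbert space, let $\Theta\subset\mathcal H$ be open, and let $\Theta_n\subset\Theta$ be nonempty, closed and convex. We use two standard facts about the metric projector $\Pi$ onto $\Theta_n$ (Bauschke and Combettes, 2017, Chapters 3 and 4). It is nonexpansive, that is, $\|\Pi(u)-\Pi(w)\|\le\|u-w\|$. Further, for $y\in\Theta_n$,

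$$y=\Pi(u)\quad\Longleftrightarrow\quad\langle u-y,z-y\rangle\le0\ \text{ for all }z\in\Theta_n. \tag{1}$$

**Lemma 2.1.** *Let $\theta\in\Theta_n$, $g\in\mathcal H$ and $0<s\le1$. Put $y=\Pi(\theta-sg)$ and $v=(\theta-y)/s$. Then*

$$\|v\|^2\le\langle g,v\rangle\qquad\text{and}\qquad\|\theta-\Pi(\theta-g)\|\le\|v\|\le\|g\|. \tag{2}$$

*Proof.* Since $\theta-sg-y=s(v-g)$, Equation (1) gives

$$\langle v-g,z-y\rangle\le0\quad\text{for all }z\in\Theta_n. \tag{3}$$

Taking $z=\theta$ yields $\|v\|^2\le\langle g,v\rangle$, and hence $\|v\|\le\|g\|$. By (1) again, (3) also says that $y=\Pi(y+v-g)$. The points $y+v-g$ and $\theta-g$ differ by $(1-s)v$, so

$$\|\theta-\Pi(\theta-g)\|\le\|\theta-y\|+\|y-\Pi(\theta-g)\|\le s\|v\|+(1-s)\|v\|=\|v\|. \tag{4}$$

∎

## 3. Hybrid Optimization Method

For an objective $H_n\colon\Theta\to\mathbb R$, define the stationarity residual

$$\epsilon(\theta):=\theta-\Pi\big(\theta-\nabla H_n(\theta)\big).$$

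For a bounded self-adjoint operator $A$, let $\lambda_{\min}(A)$ and $\lambda_{\max}(A)$ be the infimum and supremum of $\langle Au,u\rangle$ over unit vectors $u$. Both are continuous in the operator norm. In finite dimensions they are the extreme eigenvalues.

**Algorithm 3.1.** *Fix $\gamma\in(0,1)$, $\vartheta>0$, $\kappa>0$ and $\theta_0\in\Theta_n$. For $k=0,1,2,\dots$, put $g_k=\nabla H_n(\theta_k)$ and $A_k=\nabla^2H_n(\theta_k)$.*

*(1) If $\lambda_{\min}(A_k)\ge\vartheta$ and $\lambda_{\max}(A_k)\le1/\vartheta$, let $d_k=-A_k^{-1}g_k$. If, in addition, $\theta_k+d_k\in\Theta_n$ and*

$$H_n(\theta_k)-H_n(\theta_k+d_k)\ge\kappa\|g_k\|^2, \tag{5}$$

*set $\theta_{k+1}=\theta_k+d_k$.*

*(2) In all other cases, let $s_k$ be the largest $s\in\{1,\frac12,\frac14,\dots\}$ for which $y=\Pi(\theta_k-sg_k)$ satisfies*

$$H_n(\theta_k)-H_n(y)\ge\frac{\gamma}{s}\|\theta_k-y\|^2, \tag{6}$$

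*and set $\theta_{k+1}=\Pi(\theta_k-s_kg_k)$.*

AP's Algorithm 4.1 is the case $\kappa=\vartheta$. We omit its practical stopping rule, since the theorem concerns infinite sequences. Its printed Armijo test has $H_n(\theta_k-sg_k)$ in place of $H_n(y)$. Section 5.2 shows that this must be read as a misprint.

**Theorem 3.2.** *Suppose that $H_n$*

*a) is twice continuously Fréchet differentiable on $\Theta$,*

*b) is bounded below on $\Theta_n$, and*

*c) has a gradient that is Lipschitz on $\Theta_n$ with constant $L>0$.*

*Then Algorithm 3.1 is well defined, and the following hold.*

*(1) For every $\theta_0\in\Theta_n$, we have $\epsilon(\theta_k)\to0$. More precisely, with $c=\min\{\kappa,\gamma,\gamma(1-\gamma)/(2L)\}$,*

$$c\sum_{k=0}^\infty\|\epsilon(\theta_k)\|^2\le H_n(\theta_0)-\inf_{\Theta_n}H_n. \tag{7}$$

*(2) Suppose that $\theta_k$ converges to an interior point $\theta^*$ of $\Theta_n$ and that $A=\nabla^2H_n(\theta^*)$ satisfies*

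$$\lambda_{\min}(A)>\vartheta,\qquad\lambda_{\max}(A)<\min\Big\{\frac1\vartheta,\frac1{2\kappa}\Big\}. \tag{8}$$

*Then all but finitely many steps are full Newton steps, and*

$$\|\theta_{k+1}-\theta^*\|=o\big(\|\theta_k-\theta^*\|\big).$$

*If $\nabla^2H_n$ is also Lipschitz near $\theta^*$, then $\|\theta_{k+1}-\theta^*\|=O\big(\|\theta_k-\theta^*\|^2\big)$.*

Part (1) contains the global assertion of AP's Theorem 4.2. For the local assertion, AP assume

$$\lambda_{\min}(A)\ge2\vartheta,\qquad\lambda_{\max}(A)\le1/(2\vartheta). \tag{9}$$

If $\kappa=\vartheta$, then (9) implies (8) unless $\lambda_{\max}(A)=1/(2\vartheta)$. Section 5.1 refutes the assertion in that case. If $\kappa<\vartheta$, for instance $\kappa=\vartheta/2$, then (9) always implies (8).

We now specialize to univariate Gaussian MDPD estimation. Let $\alpha>0$, $\underline\sigma>0$ and $x_1,\dots,x_n\in\mathbb R$. Take $\Theta=\mathbb R\times(0,\infty)$ and $\Theta_n=\mathbb R\times[\underline\sigma,\infty)$. The objective is

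$$H_n(\mu,\sigma)=\frac1n\sum_{i=1}^n\sigma^{-\alpha}\varphi_0\Big(\frac{x_i-\mu}{\sigma}\Big), \tag{10}$$

where

$$\varphi_0(z)=(2\pi)^{-\alpha/2}\Big[(1+\alpha)^{-1/2}-\Big(1+\frac1\alpha\Big)e^{-\alpha z^2/2}\Big].$$

The next result recovers AP's Theorem 4.3, with the Lipschitz condition understood on $\Theta_n$.

**Theorem 3.3.** *The function (10) satisfies conditions a)–c) of Theorem 3.2, and its Hessian is Lipschitz on $\Theta_n$.*

## 4. Proofs

### 4.1. *Global Convergence: Theorem 3.2(1)*

Apply Lemma 2.1 with $\theta=\theta_k$ and $g=g_k$. The segment from $\theta_k$ to $y=\theta_k-sv$ lies in $\Theta_n$. By the mean value theorem, c) and (2), some $\xi$ on this segment satisfies

$$H_n(\theta_k)-H_n(y)=s\langle\nabla H_n(\xi),v\rangle\ge s\langle g_k,v\rangle-Ls^2\|v\|^2\ge(1-Ls)\,s\|v\|^2.$$

The right-hand side of (6) equals $\gamma s\|v\|^2$. Thus (6) holds whenever $s\le(1-\gamma)/L$, so $s_k$ exists and $s_k\ge\min\{1,(1-\gamma)/(2L)\}$.

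A gradient step lowers $H_n$ by at least $\gamma s_k\|v\|^2$, and a Newton step lowers it by at least $\kappa\|g_k\|^2$. By (2), both $\|v\|$ and $\|g_k\|$ are at least $\|\epsilon(\theta_k)\|$. Hence every step satisfies

$$H_n(\theta_k)-H_n(\theta_{k+1})\ge c\,\|\epsilon(\theta_k)\|^2.$$

Summing over $k$ and using b) proves (7). ∎

### 4.2. *Local Convergence: Theorem 3.2(2)*

Part (1) and continuity give $\epsilon(\theta^*)=0$. As $\theta^*$ is interior, (1) forces $\nabla H_n(\theta^*)=0$. Thus $g_k\to0$ and $A_k\to A$. By (8), the spectral tests hold for large $k$. Then $\|d_k\|\le\|g_k\|/\vartheta\to0$, so $\theta_k+d_k\in\Theta_n$ for large $k$.

It remains to check the decrease test. Since $g_k=-A_kd_k$, Taylor's formula gives

$$H_n(\theta_k)-H_n(\theta_k+d_k)-\kappa\|g_k\|^2=\big\langle(A_k-\tfrac12B_k-\kappa A_k^2)\,d_k,\,d_k\big\rangle,$$

where $B_k$ is the Hessian at a point between $\theta_k$ and $\theta_k+d_k$. The operator on the right converges in norm to

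$$\tfrac12A-\kappa A^2\ \succeq\ \big(\tfrac12-\kappa\lambda_{\max}(A)\big)A\ \succeq\ \big(\tfrac12-\kappa\lambda_{\max}(A)\big)\vartheta I.$$

The last coefficient is positive by (8). So (5) holds, and the Newton step is taken, for all large $k$.

For such $k$,

$$A_k(\theta_{k+1}-\theta^*)=\nabla H_n(\theta^*)-\nabla H_n(\theta_k)-A_k(\theta^*-\theta_k).$$

The mean value inequality therefore yields

$$\vartheta\|\theta_{k+1}-\theta^*\|\le\|\theta_k-\theta^*\|\sup_{\xi\in[\theta_k,\theta^*]}\|\nabla^2H_n(\xi)-A_k\|.$$

The supremum tends to zero by continuity of the Hessian at $\theta^*$. It is $O(\|\theta_k-\theta^*\|)$ if the Hessian is Lipschitz near $\theta^*$. ∎

### 4.3. *The Gaussian Objective: Theorem 3.3*

Consider the functions $\varphi(z)=a+q(z)e^{-\alpha z^2/2}$, where $a$ is a constant and $q$ is a polynomial. They form a vector space of bounded functions that contains $\varphi_0$ and is invariant under $\varphi\mapsto\varphi'$ and $\varphi\mapsto z\varphi'$. With $z=(x_i-\mu)/\sigma$,

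$$\partial_\mu\big[\sigma^{-\beta}\varphi(z)\big]=-\sigma^{-\beta-1}\varphi'(z),\qquad\partial_\sigma\big[\sigma^{-\beta}\varphi(z)\big]=-\sigma^{-\beta-1}\big(\beta\varphi(z)+z\varphi'(z)\big).$$

By induction, each partial derivative of $H_n$ of order $j\ge0$ is bounded in absolute value by a constant times $\sigma^{-\alpha-j}$. It is therefore bounded on the convex set $\Theta_n$. The cases $j=0$, $2$ and $3$ give b), c) and the Lipschitz continuity of the Hessian, respectively. Condition a) is clear. ∎

## 5. Examples

### 5.1. *Failure at the Spectral Endpoint*

Let $\kappa=\vartheta\in(0,\frac12]$, $\gamma\in(0,1)$ and $M=1/(2\vartheta)$. Choose $\delta>0$ so that $(M,M+2\delta]$ contains no power of two. On $\Theta=\Theta_n=\mathbb R$, consider

$$H_n(\theta)=\frac M2\theta^2+\delta\Big(\frac{\theta^2}2+\cos\theta-1\Big).$$

There is no constraint, so the printed and projected Armijo tests coincide. The function is nonnegative, and its second derivative $M+\delta(1-\cos\theta)$ is bounded and Lipschitz. Moreover,

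$$m(\theta):=\frac{H_n'(\theta)}{\theta}=M+\delta\Big(1-\frac{\sin\theta}\theta\Big)\in(M,M+2\delta)\qquad\text{for }\theta\ne0.$$

Theorem 3.2(1) gives $H_n'(\theta_k)\to0$, and hence $\theta_k\to0$. At this limit $H_n''(0)=1/(2\vartheta)\ge2\vartheta$, so all of AP's hypotheses hold, including (9).

The function $Q=\vartheta(H_n')^2-H_n$ vanishes at zero, and

$$Q'(\theta)=2\vartheta\delta(1-\cos\theta)H_n'(\theta)$$

has the sign of $\theta$ outside $2\pi\mathbb Z$. Thus $Q(\theta)>0$ for $\theta\ne0$. For every such $\theta$ and every $y\in\mathbb R$,

$$H_n(\theta)-H_n(y)\le H_n(\theta)<\vartheta H_n'(\theta)^2.$$

Test (5) therefore fails at every nonzero point. From $\theta_k\ne0$, the algorithm takes the gradient step

$$\theta_{k+1}=\big(1-s_km(\theta_k)\big)\theta_k,$$

which is nonzero because $m(\theta_k)$ is not a power of two. Consequently, **no Newton step is ever accepted if $\theta_0\ne0$**.

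The claimed rate fails too. Take AP's suggested value $\vartheta=10^{-6}$ and $\delta=1$. Then $m(\theta_k)\in(500000,500002)$, an interval between $2^{18}$ and $2^{19}$. Every possible step size gives $s_km(\theta_k)<0.96$ or $s_km(\theta_k)>1.9$. Hence $|\theta_{k+1}|\ge0.04\,|\theta_k|$ for all $k$, and convergence is not superlinear.

### 5.2. *Failure of the Unprojected Armijo Test*

Let $\Theta=\mathbb R$, $\Theta_n=[-1,1]$ and

$$H_n(\theta)=-\frac{18}{\pi}\cos\frac{\pi\theta}{2}.$$

Conditions a)–c) hold. At $\theta_0=1$ the second derivative vanishes, so a gradient step is taken. Since $H_n'(1)=9$, the trial point for $s=1$ is $-8$, and its projection is $-1$.

The unprojected test accepts this step for every $\gamma\in(0,1)$, because $H_n(1)-H_n(-8)=18/\pi>4\gamma$. By symmetry, the iterates alternate between $1$ and $-1$, and $|\epsilon(\theta_k)|=2$ for all $k$. Global convergence would thus fail if the printed test were taken literally.

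## 6. Conclusions

With Armijo's test evaluated at the projected point, the convergence theory of the hybrid method reduces to Lemma 2.1, a telescoping sum and Taylor's formula. Under conditions a)–c), the global assertion of Anum and Pokojovy holds without further restriction. Their local assertion holds when $\lambda_{\max}(\nabla^2H_n(\theta^*))<1/(2\vartheta)$ and can fail at equality. Replacing $\vartheta$ by $\vartheta/2$ in the Newton decrease test makes it valid under their original spectral assumptions.
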